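# The Price of a Spied Bit: Optimal Referees for Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** A referee divides $m$ divisible items among $n$ players according to the values they report. One player first learns $k$ bits of her choice about the values of the others, and then lies. Delgosha and Gohari asked how her gain grows with $k$ under Adjusted Winner. We ask how small a well-designed referee can make it.

The items are i.i.d. with values in a finite set, and $m$ is large. The referee knows the distribution and must return an envy-free, efficient division for every report. He may not deter spying by wasting value when honest tastes happen to be correlated.

For two players, we give a single-letter formula for the least gain at every spying rate. For any number of players with i.i.d. values, we show that as the rate tends to zero the least gain per bit tends to a constant $\kappa^*$, the value of a convex program on one item. For values in $\{1,\dots,L\}$, this constant passes from positive to zero at $\log L+\log\log L+O(1)$ players. Beyond that point, spying at a small positive rate can be made worth an exponentially small amount. For uniform values and $L\ge12\cdot2^n$, the constant is $L2^{-n}$ up to factors polynomial in $n$.

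## 1 Introduction

A division procedure is fair only with respect to what the players tell it. A player who knows her opponents' values can often profit from a false report. Brams and Taylor [2] showed this for their Adjusted Winner procedure, and Delgosha and Gohari [1] proposed to measure the profit against the number of bits spied. Their analysis keeps the procedure fixed. It therefore does not tell us how much of the profit comes from that procedure, and how much is the unavoidable cost of dividing fairly and efficiently. This paper computes the unavoidable part.

### 1.1 Fair Division

We consider divisible items and additive values. A division is *envy-free* if nobody prefers another player's share. It is *efficient* if no other division helps someone without hurting anyone. Maximizing the product of the gains achieves both properties [3, 4]. For two players, so does Adjusted Winner (AW), which gives each item to the higher bidder and then moves items until the normalized gains agree. Its equilibria under complete information are studied in [5].

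An efficient two-player rule that resists fully informed liars must be dictatorial [6]. One can avoid this by discarding part of the goods [7], or by assuming that players know only the distribution of each other's values [8, 9]. In the second setting, Halpern, Psomas and Zhang [10] give a Bayesian truthful mechanism for i.i.d. values that has nearly optimal welfare and is envy-free with high probability. Between the two extremes, Hartman, Segal-Halevi and Tao [11] count the opponents whose reports one must know in order to lie without risk.

The same contrast is classical when money is available. An efficient mechanism whose payments sum to zero can be truthful for uninformed players [12]. In general it cannot be truthful for fully informed ones [13, 14].

### 1.2 Motivation: the least utility per spied bit

The analysis in [1] reduces spying under AW to a rate-distortion problem. For two items and threshold questions, it also bounds the gain per question. With many items, however, AW can be manipulated without spying at all (Example 1). To learn what information itself is worth, one has to optimize over referees.

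The difficulty is that the referee cannot always tell who lied. An uninformed liar who changes the frequencies of her reported values can be identified. A spy can keep those frequencies and alter only the dependence between the reports. Any of the other players might have produced the same dependence, and an efficient referee cannot penalize them all.

### 1.3 Our Contributions

Throughout, the items are i.i.d. over a finite alphabet, the distribution is known, and one player deviates. Referees must be efficient in expectation under distributions other than the nominal one, in the sense of Definition 1.

**Two players.** For every joint distribution and every spying rate, Theorem 1 determines the least gain per item that a fair referee must concede.

**The price of a bit.** For $n$ players with i.i.d. values, Theorem 2 determines the least gain per bit at low rates. The referees that approach it resemble AW: items go to the highest bidders, and an adjustment follows. The adjustment imitates payments obtained from a convex program, and the dual of that program supplies the spy for the converse.

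**The number of players.** For i.i.d. integer values, Theorem 3 locates the number of players at which the price vanishes, up to an additive constant. For fine uniform values, each additional player roughly halves the price. Theorem 4 gives a referee against whom a low-rate spy gains almost nothing unless she spies on every opponent.

For three or more players we treat only low rates. The range of rates covered depends on $n$ and on the distribution, and can be very small.

Several ingredients are borrowed. Checking the frequencies of reports comes from Jackson and Sonnenschein [8], and charging expected externalities from [12]. Alternating sums over a cube of profiles are Walker's device [14]. The exponentially accurate refund of a second price is due to Moulin [15] and to Guo and Conitzer [16]. For a fixed decision problem, the inequality in (3) is the usual optimality condition of rate-distortion theory [17].

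### 1.4 Notation and organization of the paper

Logarithms are binary, $[a:b]=\{a,\dots,b\}$, and $\|\cdot\|$ is the $\ell_1$ norm. Relative entropy is written $\mathrm{KL}$. The *type* of a sequence is its empirical pmf.

Values lie in a finite set $\mathcal V$ of at least two positive numbers, the largest being $\bar v$. The *profile* of an item is the vector $v\in\mathcal V^n$ of the players' values for it. From the viewpoint of player $i$ we write $v=(a,w)$, where $a=v_i$ and $w=v_{-i}$. We let $M$ be the largest entry of $w$.

Section 2 gives the model and the two-player result. Section 3 concerns the price of a bit. Sections 4 to 6 contain the proofs.

## 2 Referees and Spies

### 2.1 The model

The profiles of the $m$ items are i.i.d. with pmf $Q$. Each player sees her own values and submits a report in $\mathcal V^m$.

An *item rule* $x$ assigns to each profile nonnegative shares $x_i(v)$ that sum to one. Under a pmf $\pi$ it gives the gains
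$$u_i(x,\pi)=\mathbb E_\pi[v_ix_i(v)].$$
Let $\mathcal F(\pi)$ be the set of item rules that are envy-free and efficient when profile $v$ has mass $\pi(v)$. This set is nonempty [3, 4].

**Definition 1.** A *referee* specifies, for every $m$, a possibly randomized map from reports to divisions. He is *fair* if every output is envy-free and efficient for the reported values.

Suppose that the reported profiles are i.i.d. with pmf $\pi$. Let $\bar x_m(v)$ be the expected split of a uniformly chosen item, given that its reported profile is $v$. A limit point of $\bar x_m$ is a *limit rule at $\pi$*. The referee is *lossless at $\pi$* if every limit rule at $\pi$ is efficient for $\pi$. He has *honest gains* $(g_1,\dots,g_n)$ if every limit rule at $Q$ gives these gains.

A fair referee whose gains per item are a fixed continuous function of the type is lossless everywhere. AW is an example. Losslessness forbids the referee to answer suspicious reports with a wasteful lottery over efficient divisions. Such a lottery would also hurt honest players whose tastes are correlated. Remark 1 quantifies this cost.

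**Definition 2.** A *$k$-bit spy* sees her own values and, using private coins, chooses a function from the others' values to $[1:2^k]$. She is told the value of this function and then chooses her report. The others report truthfully. Let $\Gamma_m(k)$ be the largest increase in expected total gain, relative to truthful reporting, that any player can obtain in this way.

This includes every sequence of $k$ adaptive yes-or-no questions.

**Example 1.** Let Alice's and Bob's values be independent and uniform on $\{1,2,3\}$. As $m\to\infty$, AW gives each honest player $11/9$ per item. Suppose that Alice reports $2$ whenever her value is $3$. She then receives the items with reported profiles $(2,1)$, $(1,1)$ and $(2,2)$, and a fraction $s$ of those with profile $(2,3)$. Equality of the normalized gains reads
$$\frac{9+4s}{15}=\frac{11-6s}{18},$$
so $s=1/54$. Her true gain per item is $11/9+5/486$. Thus under AW even $\Gamma_m(0)$ grows linearly in $m$.

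### 2.2 Two players: all spying rates

A *lie* of player $i$ is a channel $\sigma(a'|a,w)$. Let $(A,W)\sim Q$ and let $A'$ be the output. The *rate* of the lie is $I(\sigma)=I(A';W|A)$, and its *report law* is the pmf of $(A',W)$. Her true gain under an item rule $x$ is
$$G_i(x,\sigma)=\mathbb E[A\,x_i(A',W)].$$
Let $\Sigma_i(\pi,R)$ be the set of her lies with report law $\pi$ and rate at most $R$.

Take $n=2$, and let $g=(g_1,g_2)$ be the gains of some rule in $\mathcal F(Q)$, for instance those of AW. Put $\mathcal F_g(\pi)=\mathcal F(\pi)$ for $\pi\ne Q$. Let $\mathcal F_g(Q)$ consist of the rules in $\mathcal F(Q)$ with gains $g$. With the convention $\max\emptyset=-\infty$, define
$$\Delta(R)=\sup_\pi\ \min_{x\in\mathcal F_g(\pi)}\ \max_{i=1,2}\ \max_{\sigma\in\Sigma_i(\pi,R)}\big[G_i(x,\sigma)-g_i\big].\tag{1}$$

**Theorem 1.** *Let $n=2$, let $Q$ be any pmf on $\mathcal V^2$, and let $R\ge0$. Over all fair referees that have honest gains $g$ and are lossless at every pmf,*
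$$\inf\ \limsup_{m\to\infty}\frac{\Gamma_m(\lfloor mR\rfloor)}m=\Delta(R).$$

The proof is in Section 4.

## 3 The Price of a Bit

In this section and in Sections 5 and 6, $n\ge2$ is arbitrary and $Q=q^{\otimes n}$, where $q$ has full support on $\mathcal V$. Write
$$q_-=q^{\otimes(n-1)},\qquad \Phi(\pi)=\mathbb E_\pi\max_iv_i,\qquad g=\Phi(Q)/n.$$
Let $x^*$ split each item equally among its highest bidders. Under $Q$, this rule gives every player $g$.

### 3.1 A problem on one item

Imagine that one item is divided by $x^*$ and that money is available. A *transfer scheme* is a function $t:\mathcal V^n\to\mathbb R^n$ with $\sum_it_i=0$. By reporting $a'$ instead of $a$, player $i$ gains
$$D_i(a,a',w)=a\,[x_i^*(a',w)-x_i^*(a,w)]+t_i(a',w)-t_i(a,w).\tag{2}$$

**Definition 3.** The *price of a bit*, $\kappa^*$, is the infimum of the numbers $\kappa>0$ for which some transfer scheme satisfies
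$$\mathbb E\,2^{D_i(a,a',W)/\kappa}\le1\qquad\text{for all }i\text{ and all }a\ne a',\tag{3}$$
where $W\sim q_-$.

The function $\kappa\log\mathbb E2^{D_i/\kappa}$ is jointly convex in $(t,\kappa)$, so this is a finite convex program. As $\kappa\to\infty$, condition (3) becomes truthfulness for uninformed players. As $\kappa\to0$, it becomes truthfulness for fully informed ones.

### 3.2 Main Result

Our referees have no money, and they may link the items in any way. Even so, $\kappa^*$ is the exact answer. Call a referee *admissible* if he is fair, is lossless on a neighborhood of $Q$, and has honest gains $(g,\dots,g)$.

**Theorem 2.** *Let $Q=q^{\otimes n}$. Then $\kappa^*<\infty$, and the following hold.*

*(a) For every $\kappa>\kappa^*$ there are $R_0,c,C>0$ and a deterministic admissible referee such that*
$$\Gamma_m(k)\le\kappa k+Ce^{-cm}\qquad\text{for all }m\text{ and all }0\le k\le R_0m.$$

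*(b) Let $0<\kappa<\kappa^*$ and let $\mathcal N$ be a neighborhood of $Q$. There is $R_1>0$ such that every referee who is lossless on $\mathcal N$ and has honest gains $(g,\dots,g)$ satisfies*
$$\limsup_{m\to\infty}\frac{\Gamma_m(\lfloor mR\rfloor)}m\ge\kappa R\qquad\text{for all }0<R\le R_1.$$

In part (a), a fixed number of bits is worth a bounded amount, however many items there are. Part (b) covers randomized referees and does not use envy-freeness.

**Corollary 1.** *For two players with i.i.d. values and equal honest gains, $\Delta(R)/R\to\kappa^*$ as $R\to0$.*

**Example 2.** If $|\mathcal V|=3$, take $t_i=-p(x_i^*-1/n)$, where $p$ is the middle value. Then $D_i\le0$, so $\kappa^*=0$. This applies to Example 1.

Now take two players with values uniform on $[1:4]$. By convexity, we may average $t$ over the exchange of the players and over the reflection $a\mapsto5-a$. Then $t_1(a,b)=-\frac12\operatorname{sign}(a-b)\,p(a,b)$, where $p$ is symmetric and $p(5-a,5-b)=5-p(a,b)$. The free parameters are $p(1,2)=\frac52-\alpha$ and $p(1,3)=\frac52-\alpha'$.

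Put $z=2^{1/(4\kappa)}$, $X=2^{\alpha/(2\kappa)}$ and $Y=2^{\alpha'/(2\kappa)}$. For the misreports $2\to1$, $1\to2$ and $1\to3$, condition (3) reads
$$\frac zX+\frac1Y\le2,\qquad \frac X{z^3}+Y\le2,\qquad X+\frac X{z^6}+\frac{2Y}{z^3}\le4.$$
These force $z<6$. The choice $(z,X,Y)=(5.9,\,3.98,\,1.98)$ satisfies all of (3). Hence $0.096<\kappa^*<0.098$.

### 3.3 Dependence on the number of players

**Theorem 3.** *Let $\mathcal V=[1:L]$ and $Q=q^{\otimes n}$.*

*(a) If $2^n\ge32nL$, then $\kappa^*=0$. Moreover, there are $R_0,c,C>0$ and a deterministic admissible referee with $\Gamma_m(k)\le Ce^{-cm}$ for all $k\le R_0m$.*

*(b) If $(n-1)(L-2)\ge2^{n-1}$, then $\kappa^*>0$.*

*(c) If $q$ is uniform and $L\ge12\cdot2^n$, then for an absolute constant $C_0$,*
$$\frac{L\,2^{-n}}{84\,n}\le\kappa^*\le C_0\,n^3L\,2^{-n}.$$

Parts (a) and (b) place the transition at $n=\log L+\log\log L+O(1)$. The next result holds for every finite $\mathcal V$.

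**Theorem 4.** *Let $Q=q^{\otimes n}$. There are $R_0,c,C>0$ and a deterministic admissible referee with the following property. A spy who uses at most $R_0m$ bits, and whose question ignores at least one opponent, increases her expected gain by at most $Ce^{-cm}$. The referee need not know which opponent is ignored.*

## 4 Proofs for Two Players

### 4.1 Simulating a lie

The following lemma holds for every $n$ and $Q$. Its proof is rejection sampling, as in [18].

**Lemma 1.** *Let $\sigma$ be a lie of player $i$ with report law $\pi$, and suppose that $I(\sigma)<R$ or $I(\sigma)=0$. If the referee has honest gains $(g_1,\dots,g_n)$ and $x$ is a limit rule at $\pi$, then*
$$\limsup_m\Gamma_m(\lfloor mR\rfloor)/m\ge G_i(x,\sigma)-g_i.$$

*Proof.* Suppose that $\sigma$ is applied independently to every item. The reports are then i.i.d. with pmf $\pi$. Given all reports, the law of her true value for an item depends only on that item's reported profile. Her expected gain per item is therefore $G_i(\bar x_m,\sigma)$.

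It remains to simulate this channel with vanishing error in total variation. If $I(\sigma)=0$, no spying is needed. Otherwise take $I(\sigma)<R'<R$ and $k=\lfloor mR\rfloor$. Put
$$p=\prod_jP_{A'|A}(\cdot|a_j),\qquad p_w=\prod_j\sigma(\cdot|a_j,w_j).$$
She draws $2^k$ candidate reports from $p$. Using coins drawn in advance, her question accepts each candidate with probability $\min\{1,2^{-mR'}p_w/p\}$. It returns the first accepted index, or $1$ if there is none.

An accepted candidate has law proportional to $\min\{p_w,2^{mR'}p\}$. By the law of large numbers, the mass $z$ of this measure tends to one in probability. The probability that no candidate is accepted is at most $\exp(-z2^{k-mR'})$, which tends to zero. ∎

### 4.2 Proof of Theorem 1

Identify an item rule with Alice's share. A *threshold rule* equals $1$ where $v_1/v_2>\lambda$ and $0$ where $v_1/v_2<\lambda$, for some $\lambda$. A rule is efficient for $\pi$ exactly when it agrees with a threshold rule on the support of $\pi$.

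Threshold rules form a closed set, and two of them with different thresholds are pointwise ordered. If $x\le x'$ are threshold rules, then raising the shares in order of decreasing ratio gives a continuous monotone path of threshold rules from $x$ to $x'$.

**Converse.** Fix $\pi$ and put $\pi_\theta=(1-\theta)\pi+\theta Q$. Let $x_\theta$ be a limit rule at $\pi_\theta$, extended to a threshold rule. Envy-freeness survives taking expectations, so $x_\theta\in\mathcal F_g(\pi_\theta)$. Along some sequence $\theta\to0$, these rules converge to a rule $x\in\mathcal F_g(\pi)$.

For $\sigma\in\Sigma_i(\pi,R)$, let $\sigma_\theta$ tell the truth with probability $\theta$ and follow $\sigma$ otherwise. Its report law is $\pi_\theta$, and by convexity its rate is at most $(1-\theta)R$. Apply Lemma 1 and let $\theta\to0$. The spy's excess gain per item is at least $G_i(x,\sigma)-g_i$. Since $x$ does not depend on $i$ or $\sigma$, we obtain the lower bound $\Delta(R)$.

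**Achievability.** We choose a good rule for each type, keeping the gains continuous so that the referee is lossless.

Fix $\delta>0$. For $\eta>0$, let $\mathcal P_i^\eta(\pi)$ be the set of pmfs $P$ of $(A,W,A')$ such that
$$P_{A'W}=\pi,\qquad\|P_{AW}-Q\|\le\eta,\qquad I_P(A';W|A)\le R+\eta.$$
Call a threshold rule *$\eta$-safe at $\pi$* if
$$\mathbb E_P[A\,x_i(A',W)]\le g_i+\Delta(R)+\delta\qquad\text{for }i=1,2\text{ and all }P\in\mathcal P_i^\eta(\pi).\tag{4}$$

The values $u_1(x,\pi)$ of the safe rules form an interval. Indeed, if two safe rules share a threshold, their mixtures are safe. Otherwise they are ordered, say $x\le x'$. Every rule on the path between them gives Alice no more than $x'$ does, and Bob no more than $x$ does, so it is safe.

Because values are positive, the efficient frontier varies continuously with $\pi$. An efficient rule is envy-free exactly when $u_1\in[y_-(\pi),y_+(\pi)]$. At the lower end Alice gets half of her total value, and at the upper end Bob gets half of his. Both endpoints are continuous in $\pi$.

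Fix $\pi_0$, and let $x_0$ be a threshold rule attaining the minimum in (1). There are $\eta_0>0$ and a neighborhood of $\pi_0$ on which $x_0$ satisfies (4) with $\eta_0$ and $\delta/2$ in place of $\eta$ and $\delta$. Otherwise, compactness would produce a lie in some $\Sigma_i(\pi_0,R)$ with excess gain above $\Delta(R)$.

At a nearby $\pi$, one player may fall short of half her total value by $O(\|\pi-\pi_0\|)$. Move along a monotone path in her favor until she has exactly half. By efficiency, the other player still has at least half. The mass moved is $O(\|\pi-\pi_0\|)$, and so is the change in the left side of (4). On a smaller neighborhood we thus obtain a safe, envy-free rule. Alice's gain under it is $u_1(x_0,\pi)$ clipped to $[y_-(\pi),y_+(\pi)]$, which is continuous in $\pi$.

Choose these neighborhoods so that only the one centered at $Q$ contains $Q$. Take a finite subcover, and let $\eta$ be the least of its $\eta_0$. Average Alice's local gains with a partition of unity. The result is a continuous function $y(\pi)$ with $y(Q)=g_1$. By the interval property, $y(\pi)$ is attained by a safe, envy-free rule.

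On reports of type $\pi$, the referee applies this rule to every item. He is fair. By continuity, he is lossless everywhere and has honest gains $g$.

Fix the spy's values and coins. She chooses among at most $2^{mR}$ reports. For each of them, the method of types [19] shows that the empirical value of $I(A';W|A)$ exceeds $R+\eta$ with probability at most $(m+1)^{|\mathcal V|^3}2^{-m(R+\eta)}$. Hence, with probability tending to one, the joint type lies in $\mathcal P_i^\eta(\pi)$, where $\pi$ is the type of the reports. By (4), her excess gain per item is at most $\Delta(R)+\delta+o(1)$. ∎

## 5 Proofs for the Price of a Bit

### 5.1 Some lemmas

Describe a transfer scheme by the functions $s_i(v)=v_ix_i^*(v)+t_i(v)-\max v$. The condition $\sum_it_i=0$ and formula (2) become
$$\sum_is_i(v)=-(n-1)\max v,\qquad D_i(a,a',w)=s_i(a',w)-s_i(a,w)-\ell(a,a',w),\tag{5}$$
where
$$\ell(a,a',w)=\max(a,M)-a\,x_i^*(a',w)-M\big(1-x_i^*(a',w)\big)$$
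is the value destroyed by the misreport. We have $0\le\ell\le|a-M|$. Also $\ell=0$ when $a$ and $a'$ lie strictly on the same side of $M$, and $\ell>0$ when $M=a'\ne a$.

For $a\ne a'$, the variational formula for relative entropy gives
$$\psi_{i,a,a'}(t,\kappa):=\kappa\log\mathbb E2^{D_i(a,a',W)/\kappa}=\max_\nu\big[\mathbb E_\nu D_i-\kappa\,\mathrm{KL}(\nu\|q_-)\big].\tag{6}$$
Put $\Psi(\kappa)=\inf_t\max_{i,\,a\ne a'}\psi_{i,a,a'}(t,\kappa)$.

**Lemma 2.** *The price $\kappa^*$ is finite. We have $\Psi(\kappa)<0$ for $\kappa>\kappa^*$, and $\Psi(\kappa)>0$ for $0<\kappa<\kappa^*$.*

*Proof.* Let $\mathbb E_l$ average over coordinate $l$. Apply the operator $\prod_l(\mathrm{Id}-\mathbb E_l)$ to the function $\max v$, and call the result $H$. Then $\mathbb E_lH=0$ for every $l$. Expanding the product shows that $-(n-1)(\max v-H)=\sum_ir_i(v_{-i})$ for some functions $r_i$.

The choice $s_i=r_i-\frac{n-1}nH$ therefore defines a transfer scheme $t^0$, for which
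$$D_i(a,a',w)=-\ell(a,a',w)-\tfrac{n-1}n\big[H(a',w)-H(a,w)\big].\tag{7}$$
Here $\mathbb ED_i=-\mathbb E\ell<0$ for $a\ne a'$. So every $\psi(t^0,\kappa)$ is negative for large $\kappa$, and $\kappa^*<\infty$.

By (6), $\Psi$ is convex, and we have just seen that it is negative for all large $\kappa$. Hence $\Psi(\kappa)\le0$ implies $\Psi(\kappa')<0$ for every $\kappa'>\kappa$. Both remaining claims follow. ∎

The next lemma shows that an identified liar can be penalized without creating envy or inefficiency.

**Lemma 3.** *There is $\gamma>0$ such that, for every pmf $p$ on $\mathcal V$, some item rule has the following properties. It is efficient for every pmf. Under $p\times q_-$, each player prefers her own share to every other share by at least $\gamma$, and players $2,\dots,n$ together gain at least $(n-1)g+\gamma$.*

*Proof.* Take the viewpoint of player 1, and let
$$c(s)=\min\{\mathbb E[My(M)]:0\le y\le1,\ \mathbb Ey(M)=s\}.$$
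Since $M$ is not constant, a function $y$ that lies strictly between $0$ and $1$ everywhere is not a minimizer. Both $y=1/n$ and $y=\mathbb E_Q[x_1^*|M]$ are such functions, and both have mean $1/n$. By continuity, we can fix $s\in(1/n,1)$ with
$$c(s)<\min\{\mathbb EM/n,\ \mathbb E_Q[Mx_1^*]\}.$$

Give player 1 the whole item if $\lambda v_1>M$, a share $\theta$ if $\lambda v_1=M$, and nothing otherwise. Split the remainder equally among the highest of the other bidders. Choose $\lambda>0$ and $\theta$ so that $\mathbb E[v_1x_1]=s\,\mathbb Ev_1$ under $p\times q_-$. This rule maximizes a positively weighted sum of gains on each item, so it is efficient for every pmf.

The share $x_1$ maximizes $\mathbb E[(\lambda v_1-M)x_1]$. By independence, the minimizer defining $c(s)$ gives player 1 the same gain. Hence $\mathbb E[Mx_1]\le c(s)$, and the others together gain at least
$$\mathbb EM-c(s)>\mathbb E_Q[M(1-x_1^*)]=(n-1)g.$$

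There are three kinds of envy to check.

- Player 1 values her own share at $s\,\mathbb Ev_1$. She values each other share at $\frac{1-s}{n-1}\mathbb Ev_1$, which is smaller.
- Each other player gains more than $\mathbb EM/n$, and values the share of player 1 at no more than $c(s)$.
- For distinct $l,l'\ne1$, symmetry shows that $l$ prefers her own share to that of $l'$ by $\mathbb E[(v_{l'}-v_l)x_{l'}]$. The integrand is nonnegative. Consider the event that $v_{l'}=\bar v$ and all the remaining opponents of player 1 have the lowest value. Since $x_1$ is nonincreasing in $M$, the conditional mean of $x_{l'}$ on this event is at least $(1-s)\mathbb Ev_1/\bar v$.

As $\mathbb Ev_1\ge\min\mathcal V$, all these margins are bounded away from zero uniformly in $p$. ∎

We now replace money by the items with profile $v^*=(\bar v,\dots,\bar v)$. Let $\pi_i$ denote the $i$th marginal of $\pi$.

**Lemma 4.** *For every transfer scheme $t$ and every $\eta>0$, there are $\rho>0$ and a deterministic admissible referee with the following property. Suppose that the true type is within $\rho$ of $Q$, that only player $i$ misreports, and that the type $\pi$ of the reports satisfies*
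$$\|\pi-\pi_i\times q_-\|\le\rho.\tag{8}$$
*Let $N$ be the number of misreported items, and put*
$$S=\sum_{j:\,a_j'\ne a_j}\Big[D_i(a_j,a_j',w_j)+\eta\,\mathbf 1\{(a_j',w_j)=v^*\}\Big].$$
*Then her excess gain is at most $\max(S,0)$. It is at most $S$ if $N\le\rho m/2$.*

*Proof.* Add constants to the $t_i$ so that $\mathbb E_Qt_i=0$. This preserves $\sum_it_i=0$ and does not change $D_i$. On reports of type $\pi$, the referee acts as follows.

1. If $\|\pi-Q\|\le2\rho$, he uses $x^*$, except that
$$x_i(v^*)=\frac1n+z_i,\qquad z_i=\frac{\mathbb E_\pi t_i}{\bar v\,\pi(v^*)}.$$
2. Otherwise, if (8) holds for some $i$, he uses the rule of Lemma 3, with $i$ in the role of player 1 and $p=\pi_i$.
3. Otherwise, he uses any rule in $\mathcal F(\pi)$.

The player in case 2 is unique. If (8) held for both $i$ and $l$, then $\|\pi_i-q\|\le\rho$, and we would be in case 1.

In case 1, $\sum_iz_i=0$ and $z_i=O(\rho)$. For small $\rho$ the rule is therefore feasible, and $\bar v|z_i|\le\eta$. It gives every item to highest bidders, so it is efficient. Under $Q$, the rule $x^*$ is strictly envy-free, with margin $\mathbb E[(v_l-v_i)x_l^*]>0$. So case 1 is envy-free for small $\rho$. Case 2 is efficient and envy-free for small $\rho$ by Lemma 3. Under an i.i.d. law near $Q$, case 1 occurs with probability tending to one. Hence the referee is admissible.

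In case 1, the player's true total gain is
$$\sum_j\big[a_jx_i^*(a_j',w_j)+t_i(a_j',w_j)\big]+z_i\sum_{j:\,(a_j',w_j)=v^*}(a_j-\bar v).$$
The truthful report also falls in case 1. Subtracting its gain bounds the excess by $S$. If $N\le\rho m/2$, her report moves the type by at most $\rho$, so case 1 applies.

If case 1 does not apply, then by (8) she is the player penalized in case 2. The true gains per item sum to at most $ng+O(\rho)$, and the others receive at least $(n-1)g+\gamma-O(\rho)$. She therefore gets at most $g-\gamma+O(\rho)$ per item. Truthful reporting would give her at least $g-O(\rho)$, so the excess is negative for small $\rho$. ∎

### 5.2 Proofs of Theorems 2(a) and 4

*Proof of Theorem 2(a).* By Lemma 2, choose $t$ and $\eta>0$ such that every $\psi(t,\kappa)\le-2\eta$. Use the referee of Lemma 4.

The spy's values and coins determine a list of $2^k$ reports, independent of the others' values. For the report with index $r$, let $N_r$ and $S_r$ be as in Lemma 4. Conditionally on her values and coins, independence across items gives
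$$\mathbb E\,2^{S_r/\kappa}\le2^{-\eta N_r/\kappa}.\tag{9}$$

Let $\mathcal E$ be the event that at least one of the following happens:

- the true type is farther than $\rho$ from $Q$;
- some listed report violates (8);
- some listed report has $N_r>\rho m/2$ and $S_r>0$.

Hoeffding's inequality handles the first two possibilities, and Markov's inequality with (9) handles the third. A union bound gives $\Pr(\mathcal E)\le C'2^ke^{-c'm}$ for constants $C',c'>0$. This is exponentially small for $k\le R_0m$ if $R_0$ is small.

Put $S_r'=S_r$ if $N_r\le\rho m/2$, and $S_r'=0$ otherwise. Let $\hat r$ be the index that the spy receives. By Lemma 4, her excess gain is at most
$$S'_{\hat r}+O(m)\,\mathbf 1_{\mathcal E}.\tag{10}$$
By Jensen's inequality and (9),
$$\mathbb ES'_{\hat r}\le\kappa\log\sum_r\mathbb E2^{S_r'/\kappa}\le\kappa k.\qquad∎$$

*Proof of Theorem 4.* Repeat the preceding proof with $t=t^0$ and a large $\kappa$. Take $\eta$ small enough that, in addition, $\eta\le\ell(a,a',w)$ whenever $a\ne a'$ and $(a',w)=v^*$. By (7),
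$$S_r'\le-\frac{n-1}n\,\mathbf 1\{N_r\le\rho m/2\}\sum_j\big[H(a_j',w_j)-H(a_j,w_j)\big].$$
Condition on everything except the values of an ignored player $l$. This fixes $\hat r$. Since $\mathbb E_lH=0$, the right side has conditional mean zero. The claim follows from (10). ∎

### 5.3 Proof of Theorem 2(b)

We construct one lie for each player, in such a way that all of them produce the same report law.

For a pmf $\mu$ on tuples $(i,a,a',w)$ with $a\ne a'$, put
$$J(\mu)=\sum_{i,a,a'}\mu(i,a,a')\,\mathrm{KL}\big(\mu(\cdot|i,a,a')\,\|\,q_-\big).$$
This function is convex and continuous. By (6),
$$\Psi(\kappa)=\inf_t\max_\mu\big[\mathbb E_\mu D-\kappa J(\mu)\big].$$
The bracket is affine in $t$, and it is concave and continuous in $\mu$ on a compact simplex. The minimax theorem [20] and Lemma 2 therefore give a pmf $\mu$ with
$$\mathbb E_\mu D-\kappa J(\mu)\ge\Psi(\kappa)>0\qquad\text{for every transfer scheme }t.\tag{11}$$
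By concavity, we may take $\mu$ invariant under permutations of the players.

The coefficient of $t_i(v)$ in $\mathbb E_\mu D$ is
$$h_i(v)=\sum_{a\ne v_i}\mu(i,a,v_i,v_{-i})-\sum_{a'\ne v_i}\mu(i,v_i,a',v_{-i}).$$
The left side of (11) is bounded below on the linear space $\sum_it_i=0$. Hence all the $h_i$ equal a single function $h$.

For small $\varepsilon>0$, define lies by
$$\sigma_i(a'|a,w)=\varepsilon\,\frac{\mu(i,a,a',w)}{Q(a,w)}\qquad(a'\ne a),$$
with the remaining probability on the truth. All $n$ lies have the report law $\pi=Q+\varepsilon h$. For small $\varepsilon$, this pmf has full support and lies in $\mathcal N$.

In $I(\sigma_i)$, the terms with $a'\ne a$ sum to $\varepsilon J(\mu)/n$, and those with $a'=a$ sum to $O(\varepsilon^2)$. Given a small $R$, choose $\varepsilon$ so that
$$n\kappa R=\varepsilon\big[\kappa J(\mu)+\Psi(\kappa)\big].$$
Then $I(\sigma_i)<R$. Taking $t=0$ in (11) gives
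$$\sum_iG_i(x^*,\sigma_i)\ge ng+n\kappa R.\tag{12}$$

Let $x$ be a limit rule at $\pi$, and write $u_i=u_i(x,\pi)$. By Lemma 1, it suffices to find a player with $G_i(x,\sigma_i)\ge g+\kappa R$.

There is a constant $\gamma_0>0$ such that, for small $\varepsilon$, every vector $y$ with $\sum_iy_i=\Phi(\pi)$ and $|y_i-g|\le n\gamma_0$ is attainable under $\pi$. To attain it, start from $x^*$ and change the split at $v^*$.

We have $G_i(x,\sigma_i)=u_i+O(\varepsilon)$. So if some $u_i\ge g+\gamma_0$, we are done for small $R$. Assume that every $u_i<g+\gamma_0$.

We claim that $\sum_iu_i=\Phi(\pi)$. If not, choose $b$ so that the numbers $y_i=\max(u_i,b)$ sum to $\Phi(\pi)$. For small $\varepsilon$ we have $|\Phi(\pi)-ng|\le\gamma_0$. Then every $y_i\le g+\gamma_0$, and consequently every $y_i\ge g-n\gamma_0$. Thus $y$ is attainable and dominates $u$, contradicting losslessness.

It follows that $x$ gives every item to highest bidders, so it differs from $x^*$ only in how it splits ties. Write $G_i(x,\sigma_i)=\sum_vb_i(v)x_i(v)$, where $b_i(a',w)=\sum_aa\,Q(a,w)\sigma_i(a'|a,w)$. The symmetry of $\mu$ gives $b_i(v)=b_l(v)$ whenever $v_i=v_l$. Hence the split of ties does not affect $\sum_iG_i$, and (12) holds with $x$ in place of $x^*$. Some player therefore has $G_i(x,\sigma_i)\ge g+\kappa R$. ∎

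**Remark 1.** Suppose that the referee is not lossless, and let $\omega=\Phi(\pi)-\sum_iu_i$. Then $x$ gives shares of order at most $\omega$ to players who are not highest bidders. Also $b_i(v)=\pi(v)v_i+O(\varepsilon)$. So (12) holds for $x$ up to a loss of $(1+O(\varepsilon))\omega$, and some spy gains at least $\kappa R-(1+O(R))\omega/n$ per item. Any reduction of the spy's gain below $\kappa R$ is thus paid about $n$ times over by honest players whose values follow the nearby law $\pi$.

### 5.4 Proof of Corollary 1

The lower bound follows from Theorems 1 and 2(b), with $\mathcal N$ the whole simplex.

For the upper bound, fix $\kappa>\kappa^*$ and take $t,\eta$ as in Section 5.2. The three cases in the proof of Lemma 4 define a rule $x\in\mathcal F_g(\pi)$ for every pmf $\pi$. Consider a lie $\sigma$ of small rate at most $R$. Since $A$ and $W$ are independent, $I(A';W)\le R$, and Pinsker's inequality gives (8). In case 2 the liar loses. In case 1, applying (6) conditionally on $(A,A')$ gives
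$$G_i(x,\sigma)-g\le\mathbb E\big[(D_i+\eta)\mathbf 1\{A'\ne A\}\big]\le\kappa I(\sigma).$$
Hence $\Delta(R)\le\kappa R$ for small $R$. ∎

## 6 Proofs for the Dependence on the Number of Players

Here $\mathcal V=[1:L]$. Let $v_{(2)}$ be the second largest entry of $v$, counting multiplicity, and put $\beta=n2^{1-n}$.

### 6.1 A price that can almost be refunded

Let $P(v)=v_{(2)}+\frac14$ if the highest bidder is unique, and $P(v)=v_{(2)}-\frac14$ otherwise.

**Lemma 5.** *There are functions $\xi$ and $r_i$ such that $P(v)+\xi(v)=\sum_ir_i(v_{-i})$, and:*

1. *$|\xi(v)|\le\beta v_{(2)}$;*
2. *changing one coordinate by $\delta\ge1$ changes $\xi$ by at most $2\beta\delta$;*
3. *$\xi$ is unchanged when a unique highest bidder changes her bid and remains the unique highest bidder.*

*Proof.* Suppose that a function on a Boolean cube has alternating sum zero. Its multilinear expansion then has no top-degree term, so it is a sum of functions that each omit a variable.

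Let $N_a=\#\{i:v_i\ge a\}$ and $\varepsilon=(n-1)/(2^{n-1}-1)\le\beta$. The function
$$\mathbf 1\{N_a\ge2\}-\varepsilon\,\mathbf 1\{N_a\text{ is even and positive}\}$$
has alternating sum zero in the $n$ bits $\mathbf 1\{v_i\ge a\}$.

Likewise, let $c_i=\#\{l\ne i:v_l\ge v_i\}$. The function $\mathbf 1\{c_i=0\}+2^{2-n}\mathbf 1\{c_i\text{ is odd}\}$ has alternating sum zero in the $n-1$ bits $\mathbf 1\{v_l\ge v_i\}$. A term that omits the bit of player $l$ does not depend on $v_l$.

Since
$$P=\frac34+\sum_{a=2}^L\mathbf 1\{N_a\ge2\}+\frac12\sum_i\mathbf 1\{c_i=0\},$$
we may take
$$\xi=2^{1-n}\,\#\{i:c_i\text{ is odd}\}-\varepsilon\sum_{a=2}^L\mathbf 1\{N_a\text{ is even and positive}\}.$$
The first term lies in $[0,\beta]$ and depends only on the order of the bids. In the sum, only the levels $a\le v_{(2)}$ contribute, and a change of $\delta$ in one bid affects at most $\delta$ levels. The three properties follow. ∎

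### 6.2 Proof of Theorem 3(a)

Take $t_i=r_i-x_i^*(P+\xi)$. These transfers sum to zero, and $|\xi|\le\beta L\le1/16$.

Fix $w$. The player's report does not affect $r_i$, and she has at most three options. She can receive nothing and pay nothing. She can tie, receiving a share $s\in[1/n,1/2]$ at unit price $M-\alpha$. She can also win the whole item at price $M+\alpha'$. Here $\alpha,\alpha'\in[3/16,5/16]$, and $\alpha'$ does not depend on her winning bid.

So she is offered two successive portions of the item, of sizes $s$ and $1-s$. Their unit prices are
$$M-\alpha\in(M-1,M)\qquad\text{and}\qquad M+\frac{\alpha'+s\alpha}{1-s}\in(M,M+1).\tag{13}$$
A truthful report buys exactly the portions priced below her value. Hence $D_i\le0$, with strict inequality whenever her share changes. In particular, $\kappa^*=0$.

A misreport that produces $v^*$ changes her share. For small $\eta$, the sum $S$ of Lemma 4 is therefore never positive. As in Section 5.2, the hypotheses of that lemma hold for all $2^k$ listed reports except with exponentially small probability, provided that $k\le R_0m$. ∎

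### 6.3 Proof of Theorem 3(b)

Suppose that (3) holds. Then $D_i\le\gamma$ pointwise, where $\gamma=\kappa\log(1/\min q_-)$. By (5),
$$s_i(a',w)-s_i(a,w)\le\ell(a,a',w)+\gamma.$$
For $w\in\{1,L\}^{n-1}$, let $|w|$ count the entries equal to $L$, and put $d_i(w)=s_i(L,w)-s_i(1,w)$.

If $|w|\ge1$, the step $L\to1$ gives $-d_i(w)\le\gamma$. The steps $1\to L-1\to L$ give $d_i(w)\le1/(|w|+1)+2\gamma$. If $|w|=0$, the steps $L\to2\to1$ give $-d_i(w)\le1-1/n+2\gamma$.

Take the alternating sum of the first identity in (5) over $\{1,L\}^n$. This yields
$$(n-1)(L-1)=-\sum_i\sum_w(-1)^{|w|}d_i(w)\le(n-1)+\sum_{j\text{ odd}}\frac n{j+1}\binom{n-1}j+n2^n\gamma.$$
The sum over $j$ equals $\sum_{j\text{ odd}}\binom n{j+1}=2^{n-1}-1$. The hypothesis therefore forces $n2^n\gamma\ge1$, which bounds $\kappa$ away from zero. ∎

### 6.4 Proof of Theorem 3(c)

**Lower bound.** Suppose that (3) holds. Let $d=\lceil L2^{-n}/12\rceil\le L2^{-n}/6$. Choose a set $\mathcal G\subset[1:L]$ that contains $1$ and $L$, has gaps at most $d$, and has at most $12\cdot2^n+1$ points.

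Given $a,a',w$, let $D_{\max}\ge0$ be the largest value of $D_i(\cdot,\cdot,w)$ on pairs from $\mathcal G\cup\{a,a'\}$. If $a=M$, put $b=a$. Otherwise choose $b\in\mathcal G$ strictly on the same side of $M$ as $a$, with $|b-M|\le d$. Applying (5) to the steps $a\to b\to a'$, and then exchanging the roles of $a$ and $a'$, gives
$$|s_i(a',w)-s_i(a,w)|\le d+2D_{\max}.\tag{14}$$

For each player, draw one value uniformly from the lowest $\lceil L/4\rceil$ values and another from the highest $\lceil L/4\rceil$, all independently. These values span a cube of $2^n$ profiles. Since $\max v=L-\sum_{a=1}^{L-1}\prod_i\mathbf 1\{v_i\le a\}$, the alternating sum of $\max v$ over the cube has absolute value equal to the least high value minus the greatest low value. This is at least $L/3$.

The cube has $n2^{n-1}$ edges. On an edge in direction $i$, the vector $w$ is independent of the two values of player $i$, and its density with respect to $q_-$ is at most $4^{n-1}$. Jensen's inequality and (3) give
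$$\mathbb ED_{\max}\le\kappa\log\big(4^{n-1}(|\mathcal G|+2)^2\big)\le7n\kappa.$$
Take the alternating sum in (5), apply (14), and average. We obtain
$$(n-1)L/3\le n2^{n-1}(d+14n\kappa).$$
Thus $d+14n\kappa\ge L2^{-n}/3$, and $\kappa\ge L2^{-n}/(84n)$.

**Upper bound.** For large $L$, charging all of $\xi$ to the winner is too abrupt, so we share it smoothly. Put
$$\theta_i(v)=\frac{v_i^n}{\sum_lv_l^n},\qquad f_i=-\theta_i\xi,\qquad\varphi_i(a)=\mathbb Ef_i(a,W).$$
With indices taken cyclically, let
$$t_i=r_i-x_i^*P+f_i-\varphi_i(v_i)+\varphi_{i+1}(v_{i+1}).$$
These transfers sum to zero.

Fix $i$ and $a\ne a'$. Write $\delta=|a-a'|$, $b=\max(a,a')$ and $B=\delta^2(b/L)^{n-1}$. Then
$$D_i=Z-\mathbb EZ-\Lambda,$$
where $Z=f_i(a',W)-f_i(a,W)$, and $\Lambda\in[0,L]$ is the player's loss from the misreport when shares are sold at price $P$.

*The size of $Z$.* Let $y=\min(1,b/M)$. For own values between $a$ and $a'$, we have $\theta_i\le y^n$ and $0\le\partial\theta_i/\partial v_i\le ny^{n-1}/M$. Lemma 5, together with $v_{(2)}\le M$, gives
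$$|Z|\le(n+2)\beta\delta\,y^{n-1}\le2n\beta\delta\,y^{n-1}.$$
Since $\Pr(M\le z)\le(z/L)^{n-1}$,
$$\mathbb Ey^{2n-2}\le(b/L)^{n-1}\int_0^1u^{-1/2}\,du=2(b/L)^{n-1}.$$
Therefore
$$\mathbb EZ^2\le8n^2\beta^2B,\qquad|Z-\mathbb EZ|\le4n\beta L.\tag{15}$$

*The size of $\Lambda$.* The two portions have the unit prices (13), with $\alpha=\alpha'=\frac14$. Each price is at distance at least $\frac14$ from every integer, and at most $\frac34$ from $M$. Each portion has size at least $1/n$. Hence
$$\Lambda\ge\frac{|a-M|+1}{8n}$$
whenever $M$ lies between $a$ and $a'$, endpoints included.

For integers $z_1\le z_2$ in $[1:L]$, we have $\Pr(z_1<M\le z_2)\ge(z_2-z_1)z_2^{n-2}/L^{n-1}$. If $a<a'$, take $z_1=\lfloor a+\delta/2\rfloor$ and $z_2=b$. If $a>a'$, take $z_1=a'$ and $z_2=\lceil b-\delta/n\rceil$. In both cases $z_2-z_1\ge\delta/2$ and $z_2^{n-2}\ge b^{n-2}/e$, and $\Lambda\ge\delta/(8n^2)$ on the event $z_1<M\le z_2$. It follows that
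$$\mathbb E\Lambda\ge\frac B{44n^2L}.\tag{16}$$

*Conclusion.* Let $K=8000\,n^2\beta L$. We use $e^{-1}\le e^z\le1+z+z^2$ for $|z|\le1$, and $1-e^{-\Lambda/K}\ge\Lambda/(K+L)$. With (15) and (16), these give
$$\mathbb Ee^{D_i/K}\le1+\frac{8n^2\beta^2B}{K^2}-\frac B{44e\,n^2L(K+L)}.$$
The right side is at most one if $K^2\ge960\,n^4\beta^2L(K+L)$. This holds because $n^2\beta\le8$. So (3) holds with $\kappa=K\ln2\le16000\,n^3L2^{-n}$. ∎
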